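\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\LL{\mathcal{L}}
\def\NN{\mathcal{N}}
\def\eps{\epsilon}
\def\hat{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Plot}{Plot}

\begin{document}

\title{When Is a Random Projection of a Data Set\\ a Gaussian Sample?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ given points in $\R^q$ be projected onto a random subspace of fixed dimension $d$. By the Diaconis--Freedman effect, the empirical distribution of the image is often close to a Gaussian one. We ask when the entire standardized scatterplot has, in total variation, nearly the law of a plot of $n$ independent Gaussian points, so that no test can separate the two even with the data at hand. Under a regularity assumption on the Gram matrix we find necessary and sufficient conditions. They show that if skewness and kurtosis detect nothing, then nothing does. The result applies to exact plots when the Gram matrix has eigenvalues bounded away from zero, and to plots of any fixed resolution $\sigma>0$, with $n$ up to $o(q^2)$. For data containing Gaussian noise we also determine how fast $\sigma$ may tend to zero: the transition from indistinguishable to perfectly distinguishable takes place at $q/n+\log q/\log(\sigma^{-d})=1$. A special case is the detection threshold for shuffled linear regression.
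\end{abstract}

\section{Introduction}

Graphical projection pursuit consists of looking at low-dimensional scatterplots of a high-dimensional data set and asking whether they show more than Gaussian noise would. Diaconis and Freedman (1984) proved that the empirical distribution of a typical projection is weakly close to a Gaussian law, provided that most data vectors have similar lengths and are nearly orthogonal. Meckes (2012) gave quantitative versions. D\"umbgen and Zerial (2011) showed that these conditions are necessary. For a random sample they also proved that, {\sl given the data}, the empirical process of a random projection, centered at the projected population, behaves like a Brownian bridge.

These theorems describe a plot through averages of a fixed class of test functions. But a viewer sees the whole point pattern, including gaps, clumps, close pairs and outliers. In the lineup protocol of Buja et al.\ (2009), for instance, the true plot is hidden among simulated ones, and any feature may be used to find it. We therefore adopt the conditional point of view of D\"umbgen and Zerial and ask for its strongest conclusion: is the plot {\sl as a whole} distributed like that of a Gaussian sample? The $n$ projected points are dependent, and they are generated by only $qd$ random numbers. What makes a positive answer possible is that a plot does not show the labels of its points.

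Section~\ref{sec:Fixed} treats deterministic data. Under a regularity assumption, convergence in total variation turns out to be equivalent to three explicit conditions on the Gram matrix, and also to the correct limiting behavior of just two statistics, sample skewness and sample kurtosis.

Section~\ref{sec:Random} treats random data. For independent entries, exact plots are indistinguishable from Gaussian samples as soon as $q/n$ stays above one, and they are perfectly distinguishable if $q<n-1$. In the latter range the answer depends on the resolution of the plot, and for data with a Gaussian noise component we find the critical exponent. For purely Gaussian data this is the detection problem in shuffled linear regression. Recovery in that model was studied by Pananjady, Wainwright and Courtade (2018) and by Lufkin, Wu and Xu (2024). For detection, Li (2025) proved that polynomial tests of low degree fail. To our knowledge the threshold for arbitrary tests has not been determined before.

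All proofs are in Section~\ref{sec:Proofs}. The central step converts a central limit theorem for an empirical process into convergence in total variation of the whole sample. It builds on Han and Niles-Weed (2024), who bounded the $\chi^2$-divergence between a randomly permuted independent sample and an i.i.d.\ sample by a constant. Related limit theorems for permanents built from i.i.d.\ points are due to Bai and Hsing (2005) and Harchaoui, Liu and Pal (2024). The other tools are the fourth moment theorem on Wiener space and a truncated second moment argument over pairs of projections.

\section{The Diaconis--Freedman Effect in Total Variation}
\label{sec:Fixed}

We begin with some notation. The dimension $d$ is fixed, and limits refer to $n\to\infty$. The dimension $q\ge d$, the data $x=(x_1,\ldots,x_n)\in(\R^q)^n$ and the number $\sigma\ge0$ may depend on $n$. Let $\Gamma$ be uniformly distributed on the $q\times d$ matrices with orthonormal columns, and put
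$$
 Y_i \ := \ \Gamma^\top x_i+\sigma N_i ,\qquad 1\le i\le n .
$$
Here the $N_i$ are independent with distribution $\nu:=\NN_d(0,I)$ and independent of $\Gamma$. The jitter $\sigma$ models the resolution of the display, and $\sigma=0$ gives an exact plot.

For $y\in(\R^d)^n$ let $\bar y$ be the sample mean and $V(y):=n^{-1}\sum_i(y_i-\bar y)(y_i-\bar y)^\top$. Define
$$
 \hat y_i \ := \ V(y)^{-1/2}(y_i-\bar y)
 \qquad\text{and}\qquad
 \Plot(y) \ := \ \sum_{i=1}^n\delta_{\hat y_i},
$$
with $\hat y_i:=0$ if $V(y)$ is singular. Thus $\Plot(y)$ is the standardized point cloud without labels. If $G=(G_1,\ldots,G_n)$ has distribution $\nu^n$, the quantity of interest is the total variation distance
$$
 D(x,\sigma) \ := \ \sup_A\,\bigl|\Pr(\Plot(Y)\in A)-\Pr(\Plot(G)\in A)\bigr| .
$$
The supremum runs over all measurable sets, so a test may use full knowledge of $x$.

In this section the data are scaled such that $\sum_i\|x_i\|^2=nq$. Then the Gram matrix $K:=(x_i^\top x_j/q)_{i,j}$ has trace $n$. Norms of matrices are operator norms. We use two side conditions:\\[1ex]
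\textbf{(C1)} \ $\max_i|K_{ii}-1|\to0$ and $\|K\|=o(\sqrt n)$.\\[0.5ex]
\textbf{(C2)} \ Either $\sigma$ converges to a positive number, or $\sigma=0$ and the smallest eigenvalue of $K$ is bounded away from zero.\\[1ex]
Since $\|K\|\ge n/q$, condition (C1) implies $n=o(q^2)$. To see why this range is natural, note that a coordinate of a uniform point on a sphere in $\R^q$ has excess kurtosis $-6/(q+2)$. This reaches the size of the sampling error when $n$ is of order $q^2$.

\begin{Theorem}
\label{thm:Main}
Under (C1--2) the following three assertions are equivalent:\\[1ex]
\textbf{(A1)} \ $D(x,\sigma)\to0$.\\[1ex]
\textbf{(A2)} \ The skewness and kurtosis of the first coordinate of the plot satisfy
$$
 n^{-1/2}\sum_{i=1}^n\hat Y_{i1}^3 \ \to_\LL \ \NN(0,6)
 \quad\text{and}\quad
 n^{-1/2}\sum_{i=1}^n(\hat Y_{i1}^4-3) \ \to_\LL \ \NN(0,24).
$$
\textbf{(A3)} \ The Gram matrix satisfies
$$
 \sum_i(K_{ii}-1)^2=o(\sqrt n),\qquad
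 \sum_{i\ne j}K_{ij}^3=o(n),\qquad
 \sum_{i\ne j}K_{ij}^4=o(n).
$$
\end{Theorem}

Condition (A3) involves neither $d$ nor $\sigma$. Under (C1), if two moments of a coarse one-dimensional plot behave as for a Gaussian sample, then so does every statistic of a plot of any fixed dimension and any fixed positive resolution.

\begin{Remark}[Inference]
Under (A1), every test of normality based on the standardized sample has asymptotically its Gaussian level when applied to a random projection of the fixed data. This holds uniformly over all tests, including those based on spacings, convex hulls or nearest neighbors, which weak convergence of the empirical process does not reach. In a lineup with $L-1$ Gaussian plots, any viewer finds the true plot with probability at most $1/L+D(x,\sigma)$. Moreover, $L$ independent projections of one data set are within distance $L\,D(x,\sigma)$ of the plots of $L$ independent Gaussian samples.
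\end{Remark}

\begin{Example}
Let $K$ be block diagonal with blocks of size $s$, where $2\le s=o(\sqrt n)$. Let the diagonal entries be $1$ and the other entries within blocks be $r\in[0,1/2]$. The classical effect occurs for all such $r$ and $s$. The exact plot is indistinguishable from a Gaussian sample if, and only if, $sr^3\to0$.
\end{Example}

\begin{Example}
Let the vectors $x_i/\sqrt q$ run through $k=o(q)$ mutually unbiased orthonormal bases of $\R^q$. Then $n=kq$, $\|K\|=k$, and $K_{ij}\in\{0,\pm q^{-1/2}\}$ for $i\ne j$. In particular $K_{ij}^3=K_{ij}/q$ for $i\ne j$, and both off-diagonal sums in (A3) are $O(nk/q)$. Hence (A1) holds for every fixed $\sigma>0$, although these data are highly structured and $n$ may be much larger than $q$.
\end{Example}

\section{Random Data and Fine Resolution}
\label{sec:Random}

\paragraph{Samples from a distribution.}
Let $X=(X_1,\ldots,X_n)$ consist of independent random vectors with distribution $P=P^{(q)}$. Then $D(X,\sigma)$ is a random variable, and it refers to the conditional law of the plot given the data. The classical conditions are $\|X_1\|^2/q\to_p1$ and $X_1^\top X_2/q\to_p0$. We use the following version with rates:\\[1ex]
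\textbf{(B)} \ $\|\Ex X_1X_1^\top\|=o(q/\sqrt n)$, and the three numbers
$$
 \Ex(\|X_1\|^2/q-1)^4,\qquad \Ex(X_1^\top X_2/q)^3,\qquad \Ex(X_1^\top X_2/q)^4
$$
are $o(1/n)$.

\begin{Corollary}
\label{cor:Sample}
(a) Under (B), $D(X,\sigma)\to_p0$ for every fixed $\sigma>0$.

(b) Let the entries of $X$ be independent copies of a fixed random variable with mean zero, variance one and finite eighth moment. Then (B) holds whenever $n=o(q^2)$. For exact plots,
$$
 D(X,0)\to_p0 \ \text{ if } \ \liminf q/n>1,
 \qquad
 D(X,0)=1 \ \text{ if } \ q<n-1 .
$$
\end{Corollary}

\begin{Example}
If $P$ is isotropic and log-concave, then $\Var\|X_1\|^2$ and $\Ex(X_1^\top X_2)^3$ are $O(q)$; see Chen and Klartag (2026, Theorems 1.1 and 1.2). Also $\Ex(X_1^\top X_2)^2=q$. The $L^4$- and $L^2$-norms of a quadratic polynomial of a log-concave vector are comparable (Carbery and Wright, 2001). Thus (B) holds whenever $n=o(q^2)$.
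\end{Example}

\paragraph{How closely may one look?}
For $\sqrt n\ll q<n-1$, Corollary~\ref{cor:Sample}(b) says that exact plots can be recognized, while plots of fixed resolution cannot. We now locate the transition. Suppose that $0<\sigma\to0$, that $\log n=O(\log q)$, and that the limits
$$
 \kappa \ := \ \lim\frac qn
 \qquad\text{and}\qquad
 \beta \ := \ \lim\frac{\log q}{\log(\sigma^{-d})}
$$
exist in $[0,\infty]$. Consider data
\begin{equation}
\label{eq:Noisy}
 X_i \ = \ x_i+\tau z_i
\end{equation}
with a fixed $\tau>0$ and independent standard Gaussian vectors $z_i\in\R^q$. The deterministic part $x$ is assumed either to satisfy (C1) and (A3), or to vanish. Unlike the jitter, the noise $z_i$ is part of the data and is known to the tester.

\begin{Theorem}
\label{thm:Threshold}
(a) If $\kappa+\beta>1$, then the data (\ref{eq:Noisy}) satisfy $D(X,\sigma)\to_p0$.

(b) If $\kappa+\beta<1$, then $D(X,\sigma)\to_p1$. In this case also $D(x,\sigma)\to1$ for all deterministic data satisfying (C1).
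\end{Theorem}

For $\kappa<1$ the critical resolution is therefore
$$
 \sigma \ = \ q^{-1/(d(1-\kappa))+o(1)} .
$$
When $q=o(n)$, this has a simple meaning. Up to factors $q^{o(1)}$, the plot looks like fresh Gaussian noise until the number $\sigma^{-d}$ of resolvable cells exceeds the number $q$ of variables. The sample size does not enter.

\begin{Corollary}[Shuffled regression]
\label{cor:Shuffled}
Let $X\in\R^{n\times q}$ and $N\in\R^{n\times d}$ have standard Gaussian entries, and let $\Pi$ be a uniform permutation matrix. All entries, $\Pi$ and $\Gamma$ are independent. Under the assumptions on $n,q,\sigma$ above, the total variation distance between
$$
 \LL\bigl(X,\ \Pi X\Gamma+\sigma N\bigr)
 \qquad\text{and}\qquad
 \LL\bigl(X,\ \sqrt{1+\sigma^2}\,N\bigr)
$$
tends to $0$ if $\kappa+\beta>1$, and to $1$ if $\kappa+\beta<1$.
\end{Corollary}

\begin{Remark}[What is not covered]
Condition (C1) excludes nondegenerate scale mixtures. Theorem~\ref{thm:Threshold} says nothing about the case $\kappa+\beta=1$, and our proof of part (a) needs the Gaussian component in (\ref{eq:Noisy}).
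\end{Remark}

\section{Proofs}
\label{sec:Proofs}

Below, $c$ and $C$ denote positive constants which do not depend on $n$. For Wick products, Wiener chaos and hypercontractivity we refer to Janson (1997).

\subsection{Samples in random order}

Let $\HH$ be the space of real functions in $L^2(\nu)$ with mean zero. The normalized Hermite polynomials $h_\alpha$, $\alpha\in\mathbb N_0^d\setminus\{0\}$, form an orthonormal basis. For functions $a_1,\ldots,a_n$ put
$$
 L_a(y) \ := \ \frac1{n!}\sum_\pi\prod_{i=1}^n\bigl(1+a_{\pi(i)}(y_i)\bigr),
$$
where $\pi$ runs over all permutations. If independent points with $\nu$-densities $1+a_i$ are listed in random order, their joint density with respect to $\nu^n$ is $L_a$.

For $a\in\HH^n$ let $U_k(a)\in\HH^{\otimes k}$ be the average of $a_{i_1}\otimes\cdots\otimes a_{i_k}$ over all $k$-tuples of distinct indices. Expanding the product gives $L_a(y)=1+\sum_{J\ne\emptyset}U_{|J|}(a)(y_J)$, and the terms are orthogonal. Hence
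\begin{equation}
\label{eq:Parseval}
 \|L_a-L_{a'}\|_{L^2(\nu^n)}^2 \ = \ \sum_{k=1}^n\binom nk\|U_k(a)-U_k(a')\|^2 .
\end{equation}
The next lemma adapts the method of Han and Niles-Weed (2024) to vectors $a_i$ which are random and need not sum to zero.

\begin{Lemma}
\label{lem:Tail}
Let $a_1,\ldots,a_n$ be independent, square integrable random elements of $\HH$. Put $\Delta:=n^{-1/2}\sum_i\Ex a_i$ and $M:=n^{-1}\sum_i\Ex(a_i\otimes a_i)$. Suppose that $\|\Delta\|\le C_0$, $\tr M\le C_0$ and $\|M\|\le\lambda<1$. Then
$$
 \binom nk\,\Ex\|U_k(a)\|^2 \ \le \ C\vartheta^k\qquad(1\le k\le n),
$$
where $C$ and $\vartheta<1$ depend only on $C_0$ and $\lambda$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Tail}]
By projection and monotone convergence we may replace $\HH$ with a space of finite dimension. Let $g$ be an independent standard complex Gaussian vector of that dimension, and let $e_k$ be the coefficient of $t^k$ in $\prod_i(1+t\,g^\top a_i)$. Since $U_k(a)$ is symmetric,
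$$
 \Ex|e_k|^2 \ = \ \binom nk^2k!\ \Ex\|U_k(a)\|^2 .
$$
Fix $s>1$ with $s\lambda<1$, and $\eps>0$ with $e^\eps<s$. Put $M_k:=M+\Delta\otimes\Delta/(\eps k)$ and $Q:=g^*M_kg$. For any $r>0$, Parseval's identity on the circle $|t|=r$, independence, and the inequality between geometric and arithmetic means yield
\begin{align*}
 r^{2k}\,\Ex\bigl(|e_k|^2\,\big|\,g\bigr)
 &\le \ \max_{|t|=r}\prod_i\Ex\bigl(|1+t\,g^\top a_i|^2\,\big|\,g\bigr)\\
 &\le \ \bigl(1+2rn^{-1/2}|g^\top\Delta|+r^2g^*Mg\bigr)^n\\
 &\le \ (1+\eps k/n+r^2Q)^n \ \le \ e^{\eps k}(1+r^2Q)^n .
\end{align*}
Moreover,
$$
 \inf_{r>0}\,r^{-2k}(1+r^2Q)^n \ = \ \frac{n^nQ^k}{k^k(n-k)^{n-k}} \ \le \ e\sqrt k\,\binom nkQ^k ,
$$
because $\mathrm{Bin}(n,k/n)\{k\}\ge\mathrm{Poiss}(k)\{k\}\ge1/(e\sqrt k)$. Therefore
$$
 \binom nk\,\Ex\|U_k(a)\|^2 \ \le \ e\sqrt k\,e^{\eps k}\,\Ex Q^k/k! .
$$
For $k$ larger than a constant, $s\|M_k\|\le(1+s\lambda)/2$, and thus
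$$
 \Ex Q^k/k! \ \le \ s^{-k}\,\Ex e^{sQ} \ = \ s^{-k}\det(I-sM_k)^{-1} \ \le \ Cs^{-k} .
$$
For the remaining $k$ use $\Ex Q^k/k!\le(\tr M_k)^k$.
\end{proof}

Now let $a(\mu,\Sigma):=d\NN_d(\mu,\Sigma)/d\nu-1$. For $0<\Sigma<2I$,
\begin{equation}
\label{eq:Chi}
 1+\|a(\mu,\Sigma)\|^2 \ = \ \det\bigl(\Sigma(2I-\Sigma)\bigr)^{-1/2}\exp\bigl(\mu^\top(2I-\Sigma)^{-1}\mu\bigr),
\end{equation}
and $a(\mu,\Sigma)\in\HH$ depends continuously on $(\mu,\Sigma)$. Consider random vectors $\mu_1,\ldots,\mu_n\in\R^d$ and a random positive definite matrix $\Sigma$, with arbitrary dependence. Write $a_i:=a(\mu_i,\Sigma)$. For a fixed $\rho\in[0,1)$ we introduce two conditions:\\[1ex]
\textbf{(D1)} \ $\Sigma\to_p(1-\rho^2)I$, the empirical distribution of the $\mu_i$ converges weakly in probability to $\NN_d(0,\rho^2I)$, and $n^{-1}\sum_i\exp(c_1\|\mu_i\|^2)=O_p(1)$ for some $c_1>1/(1+\rho^2)$.\\[0.5ex]
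\textbf{(D2)} \ $\Delta_n:=n^{-1/2}\sum_ia_i$ converges in distribution in $\HH$ to $\sum_\alpha\rho^{|\alpha|}g_\alpha h_\alpha$, where the $g_\alpha$ are independent standard Gaussian variables.

\begin{Proposition}
\label{prop:Lift}
Under (D1--2), $\Ex L_a\to1$ in $L^1(\nu^n)$.
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Lift}]
Given $\eps>0$, there are events $\Omega_n$ with $\liminf\Pr(\Omega_n)\ge1-\eps$ on which the two convergences in (D1) are uniform, while $\|\Delta_n\|$ and the exponential moment are bounded by a constant. We call these {\sl regular events}. On them, (\ref{eq:Chi}) gives $\|a_i\|^2\le C\exp(c_2\|\mu_i\|^2)$ for large $n$, with some $c_2<c_1$. Mehler's formula says that $a(\rho z,(1-\rho^2)I)=\sum_\alpha\rho^{|\alpha|}h_\alpha(z)h_\alpha$. By continuity and uniform integrability it follows that, uniformly on $\Omega_n$,
\begin{equation}
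\label{eq:Regular}
 \frac1n\sum_ia_i\otimes a_i \ \to \ \sum_\alpha\rho^{2|\alpha|}h_\alpha\otimes h_\alpha \ \text{ in trace norm},
 \qquad \max_i\|a_i\|^2=o(n).
\end{equation}
The limiting operator has norm $\rho^2<1$.

For comparison, let $a_i':=a(\mu_i',(1-\rho^2)I)$ with independent $\mu_i'\sim\NN_d(0,\rho^2I)$. Then $\Ex L_{a'}=1$. This array satisfies (D1), because $2\rho^2<1+\rho^2$. It satisfies (D2) by Mehler's formula and the central limit theorem in $\HH$. So we may couple the two arrays such that $\Delta_n-\Delta_n'\to_p0$.

Restrict to the intersection of regular events for both arrays. By Lemma~\ref{lem:Tail}, applied to each realization, the terms in (\ref{eq:Parseval}) are bounded by a fixed geometric sequence. Now fix $k$. By inclusion--exclusion over coinciding indices, $n^{-k/2}\sum a_{i_1}\otimes\cdots\otimes a_{i_k}$, summed over distinct indices, is a fixed linear combination of tensor products of the power sums
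$$
 p_j \ := \ n^{-j/2}\sum_ia_i^{\otimes j},
$$
with the tensor factors suitably permuted. The sums $p_1$ and $p_2$ are bounded, and they differ from their primed versions by $o_p(1)$. For $j\ge3$ we have $p_j\to0$ by (\ref{eq:Regular}). Thus each term in (\ref{eq:Parseval}) is $o_p(1)$, and so is the sum. As $\eps$ was arbitrary and $\|L_a-L_{a'}\|_{L^1}\le2$, we obtain $\Ex\|L_a-L_{a'}\|_{L^1}\to0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:Fixed}}

Let $\Lambda$ be a positive semidefinite $n\times n$ matrix with trace $n$ which satisfies (C1) in place of $K$. Let $\eta_1,\ldots,\eta_n\in\R^d$ be centered and jointly Gaussian with $\Cov(\eta_i,\eta_j)=\Lambda_{ij}I$. Put
$$
 w_i:=\Lambda_{ii}-1,\quad w_*:=\max_i|w_i|,\quad
 s_n:=n^{-1/2}\sum_iw_i^2,\quad v_k:=n^{-1}\sum_{i,j}\Lambda_{ij}^k .
$$
By Schur's inequality for Hadamard products, the matrices $\Lambda^{(k)}:=(\Lambda_{ij}^k)_{i,j}$, $k\ge1$, satisfy $\|\Lambda^{(k)}\|\le(1+w_*)^{k-1}\|\Lambda\|$. Hence the Wick monomials $:\!\eta_i^\alpha\!:$ with $|\alpha|=k$ satisfy
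\begin{equation}
\label{eq:Wick}
 \Ex\Bigl|\sum_iu_i:\!\eta_i^\alpha\!:\Bigr|^2
 = \ \alpha!\sum_{i,j}u_i\bar u_j\Lambda_{ij}^k
 \ \le \ \alpha!\,(1+w_*)^{k-1}\|\Lambda\|\,\|u\|^2
\end{equation}
for all $u\in\mathbb C^n$. The variables $W_\alpha:=(n\,\alpha!)^{-1/2}\sum_i:\!\eta_i^\alpha\!:$ are centered and uncorrelated, with variances $v_{|\alpha|}=o(\sqrt n)$.

\begin{Lemma}
\label{lem:Moments}
Both $\bar\eta$ and $V(\eta)-I$ are $o_p(n^{-1/4})$, and the empirical distribution of the $\eta_i$ converges weakly in probability to $\nu$. If $d=1$, its third and fourth cumulants satisfy
$$
 \sqrt n\,k_3=\sqrt6\,W_3+o_p(1+s_n),\qquad
 \sqrt n\,k_4=\sqrt{24}\,W_4+3s_n+o_p(1+s_n).
$$
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Moments}]
The first claim follows from (\ref{eq:Wick}) and $\sum_iw_i=0$. Each $h_\alpha(\eta_i)$ is a linear combination of Wick monomials with bounded coefficients and constant term $O(w_*)$. So $n^{-1}\sum_ih_\alpha(\eta_i)\to_p0$ by (\ref{eq:Wick}), and the method of moments gives the second claim.

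For $d=1$ let $m_j$ be the sample mean of the monic Hermite polynomial $H_j(\eta_i)$. Then
$$
 k_3=m_3-3m_2m_1+2m_1^3,\qquad
 k_4=m_4-4m_3m_1-3m_2^2+12m_2m_1^2-6m_1^4 ,
$$
and
$$
 H_3(\eta_i)=\ :\!\eta_i^3\!:+\,3w_i\eta_i,\qquad
 H_4(\eta_i)=\ :\!\eta_i^4\!:+\,6w_i:\!\eta_i^2\!:+\,3w_i^2 .
$$
By (\ref{eq:Wick}), $m_1,m_2,m_3$ are $o_p(n^{-1/4})$. Also by (\ref{eq:Wick}), $n^{-1/2}\sum_iw_i:\!\eta_i^j\!:$ has second moment at most $Cs_n\|\Lambda\|/\sqrt n=o(s_n)$ for $j=1,2$.
\end{proof}

The first two sample moments of $\eta$ may fluctuate much more, or much less, than those of an independent sample. The next lemma corrects them by a random affine map.

\begin{Lemma}
\label{lem:Affine}
Suppose that $\Lambda$ also satisfies (A3). Let $0<\rho<1$, and let $\Sigma_0$ be a positive definite random matrix with $\Sigma_0\to_p(1-\rho^2)I$. Then there are an invertible random matrix $B\to_pI$ and a random vector $b\to_p0$ such that
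$$
 \mu_i:=\rho B\eta_i+b\qquad\text{and}\qquad\Sigma:=B\Sigma_0B^\top
$$
satisfy (D1--2). They are functions of $\eta$, $\Sigma_0$ and independent auxiliary variables.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Affine}]
{\sl Step 1: degrees three and higher.}
By (A3), $v_k\to1$ for each $k\ge3$, and $v_k\le v_4(1+w_*)^{k-4}$ for $k\ge4$. We use the following result of Nualart and Peccati (2005) and Peccati and Tudor (2005). A finite vector of multiple Wiener integrals of fixed orders is asymptotically standard Gaussian if its covariance matrix tends to the identity and each kernel $f$, of order $k$ say, has contractions $f\otimes_rf\to0$ for $1\le r<k$.

Write $\Lambda_{ij}=u_i^\top u_j$. The kernel $f$ of $W_\alpha$, $|\alpha|=k$, is the tensor product of $n^{-1/2}\sum_iu_i^{\otimes k}$ with a fixed symmetric tensor over $\R^d$. Therefore
$$
 \|f\otimes_rf\|^2 \ \le \ Cn^{-2}\tr\bigl((\Lambda^{(r)}\Lambda^{(k-r)})^2\bigr).
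$$
This bound is symmetric in $r$ and $k-r$, so for $k\ge3$ we may assume $k-r\ge2$. It is then at most $Cn^{-1}\|\Lambda^{(r)}\|^2v_{2(k-r)}$, which tends to zero. Thus the $W_\alpha$ with $|\alpha|\ge3$ are asymptotically independent and standard Gaussian.

{\sl Step 2: generating functions.}
For an entire function $F$ on $\mathbb C^d$ and $\gamma>0$ put $|F|_\gamma:=\sup_t|F(t)|e^{-\gamma\|t\|^2}$. The reproducing formula of Fock space gives
\begin{equation}
\label{eq:Fock}
 |F|_\gamma^2 \ \le \ (2\gamma/\pi)^d\int_{\mathbb C^d}|F(t)|^2e^{-2\gamma\|t\|^2}\,dt .
\end{equation}
Define
$$
 F(t):=\frac1n\sum_ie^{t^\top\eta_i-t^\top t/2},\qquad
 W(t):=\sum_{|\alpha|\ge3}W_\alpha\frac{t^\alpha}{\sqrt{\alpha!}} .
$$
Let $E_i(t):=\exp(t^\top\eta_i-\Lambda_{ii}t^\top t/2)-1=\sum_{\alpha\ne0}:\!\eta_i^\alpha\!:t^\alpha/\alpha!$ and $\chi_i(t):=\exp(w_it^\top t/2)-1$. Then
$$
 \sqrt n\,(F-1) \ = \ n^{-1/2}\sum_iE_i+n^{-1/2}\sum_i\chi_i+n^{-1/2}\sum_i\chi_iE_i .
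$$
The part of the first sum of degree at least three is $W$, and $\Ex|W(t)|^2\le Ce^{(1+w_*)\|t\|^2}$. Since $\sum_iw_i=0$, the second sum is bounded by $s_n\|t\|^4e^{w_*\|t\|^2}$. By (\ref{eq:Wick}), the third has second moment at most $s_nn^{-1/2}\|\Lambda\|\,\|t\|^4e^{(1+3w_*)\|t\|^2}$. Let $F_2$ be the Taylor polynomial of $F$ of order two. Then (\ref{eq:Fock}) and Cauchy's estimates show that for each $\gamma>1/2$,
$$
 |W|_\gamma=O_p(1)\qquad\text{and}\qquad|\sqrt n\,(F-F_2)-W|_\gamma\to_p0 .
$$

Next put $Q(t):=\bar\eta^\top t+t^\top(V(\eta)-I)t/2$ and $F_0:=e^{-Q}F$. We have $F_2=1+Q+(\bar\eta^\top t)^2/2$, and the coefficients of $Q$ are $o_p(n^{-1/4})$ by Lemma~\ref{lem:Moments}. Hence $|\sqrt n(F_2-e^Q)|_\gamma$ and $|e^{-Q}-1|_\gamma$ are $o_p(1)$ for each $\gamma>0$. Consequently,
\begin{equation}
\label{eq:F0}
 |\sqrt n\,(F_0-1)-W|_\gamma \ \to_p \ 0\qquad\text{for each }\gamma>1/2 .
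\end{equation}

{\sl Step 3: the affine map.}
Take new independent standard Gaussian variables $g_\alpha$, $1\le|\alpha|\le2$, and write
$$
 H(t) \ := \ \sum_{1\le|\alpha|\le2}\rho^{|\alpha|}g_\alpha\frac{t^\alpha}{\sqrt{\alpha!}} \ = \ p^\top t+t^\top At/2
$$
with $A$ symmetric. Define
$$
 B:=(I+A/\sqrt n)^{1/2}\bigl(\rho^2V(\eta)+\Sigma_0\bigr)^{-1/2},\qquad
 b:=p/\sqrt n-\rho B\bar\eta ,
$$
with $B:=I$ on the negligible event $\|A\|\ge\sqrt n$. Then $B\to_pI$ and $b\to_p0$. Condition (D1) follows from Lemma~\ref{lem:Moments}, since $\max_i\Ex\exp(\gamma\|\eta_i\|^2)=O(1)$ for each $\gamma<1/2$.

For (D2) we use the Bargmann transform $Tf(t):=\int f(y)e^{t^\top y-t^\top t/2}\,\nu(dy)$. It maps $h_\alpha$ to $t^\alpha/\sqrt{\alpha!}$, and $\|f\|^2=\pi^{-d}\int|Tf(t)|^2e^{-\|t\|^2}dt$. By Montel's theorem and dominated convergence, the sets $\{f\in\HH:|Tf|_\gamma\le C\}$ with $\gamma<1/2$ are relatively compact. By the choice of $B$ and $b$,
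\begin{align*}
 T\Delta_n(t) \ &= \ \sqrt n\,\Bigl(\frac1n\sum_ie^{t^\top\mu_i+t^\top(\Sigma-I)t/2}-1\Bigr)\\
 &= \ \sqrt n\,\bigl(e^{H(t)/\sqrt n}-1\bigr)+e^{H(t)/\sqrt n}\,\sqrt n\,\bigl(F_0(\rho B^\top t)-1\bigr).
\end{align*}
By (\ref{eq:F0}), $|T\Delta_n|_\gamma=O_p(1)$ for each $\gamma>\rho^2/2$, so $\Delta_n$ is tight in $\HH$. Comparing Taylor coefficients, $\langle\Delta_n,h_\alpha\rangle$ equals $\rho^{|\alpha|}g_\alpha+o_p(1)$ for $|\alpha|\le2$, and $\rho^{|\alpha|}W_\alpha+o_p(1)$ for $|\alpha|\ge3$. Step~1 now yields (D2).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Main}]
Write $\Gamma=Z(Z^\top Z)^{-1/2}$ with a standard Gaussian $q\times d$ matrix $Z$. Then $\Gamma^\top x_i=S^{-1/2}\eta_i$, where the $\eta_i:=q^{-1/2}Z^\top x_i$ are as above with $\Lambda=K$, and
$$
 S \ := \ Z^\top Z/q \ = \ I+O_p(q^{-1/2}) \ = \ I+o_p(n^{-1/4}).
$$

{\sl (A3) implies (A1).}
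Applying an invertible affine map to all points changes their plot only by an orthogonal transformation. The laws of $\Plot(Y)$ and $\Plot(G)$ are orthogonally invariant. Hence, if we apply any random invertible affine map to $Y$, form the plot, and apply an independent Haar orthogonal matrix, we recover the law of $\Plot(Y)$. It therefore suffices to find a random affine image of $Y$ whose law, in random order, is close to $\nu^n$ in total variation.

If $\sigma\to\sigma_0>0$, put $\rho:=(1+\sigma_0^2)^{-1/2}$ and $\Sigma_0:=\rho^2\sigma^2S$. Then
$$
 \rho S^{1/2}Y_i \ = \ \rho\eta_i+\Sigma_0^{1/2}N_i .
$$
If $\sigma=0$, fix $\rho\in(0,1)$ with $K\ge(1-\rho^2)I$ and put $\Sigma_0:=(1-\rho^2)I$. Then $(S^{1/2}Y_i)_i$ has the same law as $(\rho\eta_i+\Sigma_0^{1/2}N_i)_i$, where $\eta$ now belongs to $\Lambda:=\rho^{-2}(K-(1-\rho^2)I)$. This matrix has trace $n$ and inherits (C1) and (A3).

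In both cases $N$ is independent of $(\eta,\Sigma_0)$. After applying the map $y\mapsto By+b$ of Lemma~\ref{lem:Affine}, the points are conditionally independent with laws $\NN_d(\mu_i,\Sigma)$. In random order they have density $\Ex L_a$, and Proposition~\ref{prop:Lift} gives (A1).

{\sl (A1) implies (A2).}
The two statistics are functions of the plot, and the stated limits are the classical ones for a Gaussian sample.

{\sl (A2) implies (A3).}
Let $\eta$ and $s_n$ belong to $\Lambda=K$. For $u\in\R^{2d}$ let $k_j(u)$ be the $j$-th cumulant of the empirical distribution of the numbers $u^\top(\eta_i,N_i)$. It is a homogeneous polynomial of degree $j$ in $u$. If $u$ is a deterministic unit vector, these numbers have covariance matrix $\theta K+(1-\theta)I$, where $\theta$ is the squared norm of the first half of $u$. So Lemma~\ref{lem:Moments} applies, with $\theta^2s_n$ in place of $s_n$. Interpolating from finitely many unit vectors, we see that the coefficients of $\sqrt n\,k_3$ and $\sqrt n\,k_4$ are $o_p(n^{1/4})+O_p(s_n)$.

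Let $e_1$ be the first basis vector of $\R^d$. The statistics in (A2) are $\sqrt n\,k_3(\hat u)$ and $\sqrt n\,k_4(\hat u)$ with
$$
 \hat u \ := \ \bigl(S^{-1/2}V(Y)^{-1/2}e_1,\ \sigma V(Y)^{-1/2}e_1\bigr).
$$
By Lemma~\ref{lem:Moments}, $V(Y)=(1+\sigma^2)I+o_p(n^{-1/4})$. Thus $\hat u=u_0+o_p(n^{-1/4})$, where $u_0:=\sqrt\theta\,(e_1,\sigma e_1)$ and $\theta:=1/(1+\sigma^2)$. Replacing $\hat u$ with $u_0$ costs $o_p(1+s_n)$, and hence
$$
 \sqrt n\,k_3(\hat u)=\sqrt6\,W_3+o_p(1+s_n),\qquad
 \sqrt n\,k_4(\hat u)=\xi+o_p(1+s_n).
$$
Here $\xi:=\sqrt{24}\,W_4+3\theta^2s_n$, and the $W_k$ belong to $u_0$, so that
$$
 \Ex W_k^2 \ = \ 1+o(1)+\theta^kn^{-1}\sum_{i\ne j}K_{ij}^k .
$$

The variable $\xi$ is a Gaussian polynomial of degree four. By hypercontractivity $\Ex\xi^4\le C(\Ex\xi^2)^2$, and the Paley--Zygmund inequality gives $\Pr(\xi^2\ge\Ex\xi^2/2)\ge c$. Since also $s_n^2\le C\,\Ex\xi^2$, tightness of $\sqrt n\,k_4(\hat u)$ forces $\Ex\xi^2=O(1)$. So $s_n=O(1)$, and $\xi$ converges to $\NN(0,24)$ together with its first two moments. This means that $s_n\to0$ and $\Ex W_4^2\to1$. The same argument then gives $\Ex W_3^2\to1$. These three statements are (A3).
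\end{proof}

\subsection{Proofs for Section~\ref{sec:Random}}

\begin{proof}[\bf Proof of Corollary~\ref{cor:Sample}]
Let $u_i:=X_i/\sqrt q$ and $K_{ij}:=u_i^\top u_j$. By (B) and Markov's inequality, $\max_i|K_{ii}-1|\to_p0$, and the first and third conditions of (A3) hold in probability. The sum $\sum_{i\ne j}K_{ij}^3$ has mean $o(n)$ and variance at most
$$
 2n^2\,\Ex K_{12}^6+4n^3\,\Ex\langle u_1^{\otimes3},\Ex u_2^{\otimes3}\rangle^2
 \ \le \ 2n^2(\Ex K_{12}^4)^{1/2}\,\Ex K_{11}^4+4n^3\,\Ex K_{11}^3\,\Ex K_{12}^3 ,
$$
which is $o(n^2)$. With probability tending to one, all $u_i$ coincide with $\tilde u_i:=1\{\|u_i\|\le2\}u_i$. Symmetrization and Rudelson's (1999) inequality, applied in the span of these vectors, give
$$
 \Ex\Bigl\|\sum_i\tilde u_i\tilde u_i^\top\Bigr\| \ \le \ C\bigl(n\|\Ex u_1u_1^\top\|+\log n\bigr) \ = \ o(\sqrt n).
$$
Rescaling $X$ and $\sigma$ by a common factor $1+o_p(1)$ makes $\tr K=n$. It preserves these bounds and does not change $D$. Theorem~\ref{thm:Main}, applied along almost surely convergent subsequences, proves (a).

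In the setting of (b), $\Ex X_1X_1^\top=I$ and the three moments in (B) are $O(q^{-2})$. If $n/q\to\gamma\in(0,1)$, the smallest eigenvalue of $K$ tends to $(1-\sqrt\gamma)^2$ (Bai and Yin, 1993). Deleting data points does not decrease it. So (C2) holds in probability when $\liminf q/n>1$, and Theorem~\ref{thm:Main} applies with $\sigma=0$. Finally, the linear space
\begin{equation}
\label{eq:Space}
 \mathcal E \ := \ \bigl\{(A^\top X_i+b)_{i=1}^n:A\in\R^{q\times d},\,b\in\R^d\bigr\}
\end{equation}
has dimension at most $(q+1)d$, and it is stable under affine maps of the points. For $\sigma=0$ it contains $\hat Y$. If $q<n-1$, then almost surely it contains no relabelling of $\hat G$.
\end{proof}

For Theorem~\ref{thm:Threshold} we need a bound on the likelihood which is uniform in the locations. The integral below is a Shtarkov (1987) integral. Put
$$
 L^*_\Sigma(y) \ := \ \sup_{\mu_1,\ldots,\mu_n}L_{(a(\mu_i,\Sigma))_i}(y),
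 \qquad
 \mathcal B_n \ := \ \{y:\max_i\|y_i\|\le\log n\},
$$
and note that $\nu^n(\mathcal B_n)\to1$.

\begin{Lemma}
\label{lem:Shtarkov}
For large $n$ and all $0<\Sigma\le2I$ there is an integer $m\le C(\log n)^{2d}(\det\Sigma)^{-1/2}$ such that
$$
 \int_{\mathcal B_n}L^*_\Sigma\,d\nu^n \ \le \ e^2\binom{m+n}n .
$$
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Shtarkov}]
Pass to Lebesgue densities, diagonalize $\Sigma$ and rescale it to $I$. The points $y_i$ then lie in a box whose half side lengths are $\log n$ divided by the square roots of the eigenvalues of $\Sigma$. Projecting the $\mu_i$ onto this box does not decrease the likelihood, so we may assume that they lie in it. Enlarge the box by $\log n$ in all directions, and let $\mathcal G$ be its intersection with $h\mathbb Z^d$, where $h:=1/\log n$. Then $m:=|\mathcal G|$ obeys the stated bound.

Let $\phi_v$ be the density of $\NN_d(0,vI)$. Poisson summation and Gaussian tail bounds give $h^d\sum_{z\in\mathcal G}\phi_v(z-p)=1+O(n^{-2})$, uniformly for $p$ in the original box and $v\in\{1/4,1/2\}$. Since
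$$
 \phi_{1/2}(y-z)\,\phi_{1/2}(z-\mu) \ = \ \phi_1(y-\mu)\,\phi_{1/4}\bigl(z-(y+\mu)/2\bigr),
$$
we obtain
$$
 \phi_1(y-\mu) \ \le \ (1+1/n)^2\sum_{z\in\mathcal G}\pi_\mu(z)\,\phi_{1/2}(y-z)
$$
with probability weights $\pi_\mu(z)$ proportional to $\phi_{1/2}(z-\mu)$. For $z\in\mathcal G^n$ let $f_z$ be the density of independent points with laws $\NN_d(z_i,I/2)$, listed in random order. Multiplying over $i$ and averaging over permutations shows that the supremum of the likelihood is at most $e^2\max_zf_z$. The density $f_z$ depends only on the multiset $\{z_1,\ldots,z_n\}$. There are at most $\binom{m+n}n$ such multisets, and each $f_z$ has integral one.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Threshold}(a)]
{\sl Step 1: reduction.}
If we average over $z$, then $Y$ is a projection of $x$ with jitter $(\tau^2+\sigma^2)^{1/2}$. The proof of Theorem~\ref{thm:Main} therefore provides a random element $\omega=(\Gamma,B,b)$, independent of $(z,N)$, such that
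$$
 \mu_i:=B\Gamma^\top x_i+b\qquad\text{and}\qquad\Sigma:=(\tau^2+\sigma^2)BB^\top
$$
satisfy (D1--2) for some $\rho<1$. If $x=0$, this holds with $\rho=0$, $b=0$ and $B=(\tau^2+\sigma^2)^{-1/2}I$.

Given $(\omega,z)$, let $\ell_\omega(z,\cdot)$ be the $\nu^n$-density of the points $BY_i+b$ in random order. It depends on $z$ only through the vectors $\Gamma^\top z_i$. Its mean $L_\omega:=\Ex_z\ell_\omega$ equals $L_a$ with $a_i=a(\mu_i,\Sigma)$. As in the proof of Theorem~\ref{thm:Main}, it suffices to show that
\begin{equation}
\label{eq:Goal}
 \Ex_z\|\Ex_\omega\ell_\omega-1\|_{L^1(\nu^n)} \ \to \ 0 .
\end{equation}
By Proposition~\ref{prop:Lift}, $\Ex_\omega L_\omega\to1$ in $L^1(\nu^n)$. We shall bound the variance with respect to $z$ after a truncation. Fix $\eps>0$ and corresponding regular events $\Omega_n$ for $\omega$. For two values $\omega,\omega'\in\Omega_n$ put $R:=\Gamma^\top\Gamma'$. The constants below may depend on $\eps$.

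{\sl Step 2: nearly orthogonal projections.}
For $r_0\in(0,1)$ let $O$ be the Ornstein--Uhlenbeck operator with correlation $\sqrt{r_0}$, acting on the variables $\zeta_i:=\Gamma^\top z_i$. Then $O\ell_\omega=L_{\tilde a}$ with
$$
 \tilde a_i \ := \ a\bigl(\mu_i+\sqrt{r_0}\,\tau B\zeta_i,\ \Sigma-r_0\tau^2BB^\top\bigr).
$$
Given $\omega$, these elements are independent with means $a_i$. As $r_0\to0$, we have $\Ex_z\|\tilde a_i-a_i\|^2\to0$, uniformly on $\Omega_n$ for $\mu_i$ in a bounded set and large $n$. For small $r_0$, (\ref{eq:Chi}) gives $\Ex_z\|\tilde a_i\|^2\le C\exp(c_2\|\mu_i\|^2)$ with some $c_2<c_1$. Hence we can fix $r_0$ such that
$$
 n^{-1}\sum_i\Ex_z\|\tilde a_i-a_i\|^2 \ \le \ (1-\rho^2)/2
$$
on $\Omega_n$ for large $n$. By (\ref{eq:Regular}), the operator $n^{-1}\sum_i\Ex_z(\tilde a_i\otimes\tilde a_i)$ then has bounded trace and norm at most $(1+\rho^2)/2+o(1)$. Lemma~\ref{lem:Tail} and Jensen's inequality yield
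\begin{equation}
\label{eq:L2}
 \int L_\omega^2\,d\nu^n \ \le \ \int\Ex_z(O\ell_\omega)^2\,d\nu^n \ \le \ C\qquad\text{on }\Omega_n .
\end{equation}

The Gaussian vectors $(\Gamma^\top z_i)_i$ and $(\Gamma'^\top z_i)_i$ have a cross-covariance matrix of norm $\|R\|$. So their chaoses of different orders are uncorrelated, and those of order $j$ have correlation at most $\|R\|^j$. The operator $O$ multiplies the $j$-th chaos by $r_0^{j/2}$. Thus, for every $y$,
\begin{equation}
\label{eq:Far}
 |\Cov_z(\ell_\omega,\ell_{\omega'})| \ \le \ \frac{\|R\|}{r_0}\bigl(\Ex_z(O\ell_\omega)^2\ \Ex_z(O\ell_{\omega'})^2\bigr)^{1/2}
 \quad\text{if }\|R\|\le r_0 .
\end{equation}

{\sl Step 3: the other projections.}
Given $(\zeta_i)_i$, the vectors $\Gamma'^\top z_i$ are independent with laws $\NN_d(R^\top\zeta_i,I-R^\top R)$. Conditioning on $(\zeta_i)_i$ therefore shows that
\begin{equation}
\label{eq:Near}
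 \Cov_z(\ell_\omega,\ell_{\omega'}) \ \le \ \Ex_z(\ell_\omega\ell_{\omega'}) \ \le \ L_\omega\,L^*_{\Sigma_R},
\end{equation}
where $\Sigma_R:=B'\bigl(\tau^2(I-R^\top R)+\sigma^2I\bigr)B'^\top$. With an independent copy $\omega'$ of $\omega$ define
$$
 J_\omega(y) \ := \ \Ex_{\omega'}\bigl(1\{\omega'\in\Omega_n,\ \|R\|>r_0\}\,L^*_{\Sigma_R}(y)\bigr).
$$
We claim that, uniformly in $\omega$ and for large $n$,
\begin{equation}
\label{eq:J}
 \int_{\mathcal B_n}J_\omega\,d\nu^n \ \le \ e^{-cq} .
\end{equation}

Put $t:=-\frac12\log\det(I-R^\top R)$. If $\|R\|>r_0$, then $t\ge r_0^2/2$. Given $\Gamma$, the matrix $R$ is distributed as a $d\times d$ block of a Haar orthogonal matrix. Its Lebesgue density on $\{\|R\|<1\}$ is $C_qe^{-(q-2d-1)t}$ with $C_q=O(q^{d^2/2})$; see Eaton (1989, Chapter~7). For $\omega'\in\Omega_n$ we have $\Sigma_R\le2I$ and $(\det\Sigma_R)^{1/2}\ge c\max(e^{-t},\sigma^d)$. So Lemma~\ref{lem:Shtarkov} applies with
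$$
 m \ \le \ C(\log n)^{2d}\min(e^t,\sigma^{-d}).
$$
For (\ref{eq:J}) it now suffices to show that $\log\binom{m+n}n\le(1-c)qt$ for some $c>0$, uniformly in $t\ge r_0^2/2$.

If $\beta>1$ or $t\le\frac12\log q$, then $\log\binom{m+n}n\le m\log(n+1)=o(q)$. Otherwise we use
$$
 \log\binom{m+n}n \ \le \ n\bigl(1+\log(1+m/n)\bigr).
$$
If $\kappa>1$, this is at most $(1+o(1))nt$, which is enough. There remains the case $\kappa,\beta\in(0,1]$. Let $t':=\min(t,\log\sigma^{-d})$. Then $\log m\le t'+o(t)$ and $\log n\ge\beta t'-o(t)$, so the bound is at most $(1-\beta+o(1))nt$. This is enough because $1-\beta<\kappa$. Hence (\ref{eq:J}) holds.

{\sl Step 4: conclusion.}
Let $A_\omega:=\{y\in\mathcal B_n:J_\omega(y)\le1/q\}$. By (\ref{eq:J}), $\nu^n(A_\omega)\to1$ uniformly in $\omega$. Define
$$
 \tilde L(z,y) \ := \ \Ex_\omega\bigl(1\{\omega\in\Omega_n,\ y\in A_\omega\}\,\ell_\omega(z,y)\bigr).
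$$
By (\ref{eq:L2}) and the Cauchy--Schwarz inequality, $\Ex_z\|\Ex_\omega\ell_\omega-\tilde L\|_{L^1}\le\eps+o(1)$. In particular, $\|\Ex_z\tilde L-1\|_{L^1}\le\eps+o(1)$. The truncation does not involve $z$, so (\ref{eq:L2}), (\ref{eq:Far}) and (\ref{eq:Near}) give
$$
 \int\Var_z(\tilde L)\,d\nu^n \ \le \ C\,\Ex\|R\|+\Ex_\omega\int_{A_\omega}L_\omega J_\omega\,d\nu^n \ \le \ C\,\Ex\|R\|+1/q .
$$
This tends to zero because $\Ex\|R\|^2\le d^2/q$. Thus the left side of (\ref{eq:Goal}) is at most $2\eps+o(1)$, and $\eps$ was arbitrary.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Threshold}(b)]
We write $X$ for the data in both cases. By Lemma~\ref{lem:Moments}, $\bar Y\to_p0$ and $V(Y)\to_pvI$ for some $v>0$. Also $\max_i\|X_i\|\le q$ with probability tending to one. These are the only properties we use. Since $\kappa<1$ and $\beta<1$, passing to subsequences leaves two cases.

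{\sl Case 1: $\log n/\log q\to1$.}
With probability tending to one, $\hat Y$ is within Euclidean distance $C\sigma\sqrt n$ of the space $\mathcal E$ in (\ref{eq:Space}). If some relabelling of $\hat G$ has this property and $V(G)\le4I$, then some relabelling of $G$ is within distance $2C\sigma\sqrt n$ of $\mathcal E$. With $p:=(n-q-1)d$, the latter event has probability at most
$$
 n!\,\Pr(\chi^2_p\le4C^2\sigma^2n) \ \le \ n^n(C'\sigma)^p
 \ = \ \exp\bigl((\kappa+\beta-1+o(1))\,n\log\sigma^{-d}\bigr) \ \to \ 0 .
$$

{\sl Case 2: $\min(n,\sigma^{-d})\ge q^{1+2\eps}$ for some $\eps>0$.}
Let $k:=\lceil q^{(1+\eps)/d}\rceil$, and divide $[0,1]^d$ into $m:=k^d$ congruent cubes. Let $\psi_j(y)$ be $k$ times the distance from $y\in\R^d$ to the complement of the $j$-th cube. The map $\psi=(\psi_j)_{j=1}^m$ has Lipschitz constant at most $2k$. Put $\Psi(y):=\sum_i\psi(y_i)$ and $e(\gamma):=\Ex(\Psi(Y)\,|\,X,\Gamma=\gamma)$. By independence of the $N_i$,
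$$
 \Ex\|\Psi(Y)-e(\Gamma)\|^2 \ \le \ 4dk^2\sigma^2n \ = \ o(n).
$$
Fix a small $\delta>0$ and a compact neighborhood $\mathcal K$ of the map $y\mapsto\sqrt v\,y$ in the affine group. Consider the event that
\begin{equation}
\label{eq:Test}
 \|\Psi(f\hat y)-e(\gamma)\| \ \le \ \delta\sqrt n
\end{equation}
for some $f\in\mathcal K$ and some $\gamma$ with orthonormal columns. Given the data, this event depends only on the plot. For $y=Y$ it has probability tending to one.

Now let $y=G$, and assume $\max_i\|X_i\|\le q$. With probability tending to one, $G\in\mathcal B_n$, and $\hat G$ is the image of $G$ under an affine map close to the identity. The maps $f\mapsto\Psi(fG)$ and $\gamma\mapsto e(\gamma)$ then have Lipschitz constants at most $n^C$. So (\ref{eq:Test}) implies that $\|\Psi(fG)-e(\gamma)\|\le2\delta\sqrt n$ for some $f$ and $\gamma$ from deterministic nets. The first net has at most $n^C$ elements and lies in a fixed compact subset of the affine group. The second has at most $n^{Cq}$ elements.

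For $f$ in the first net, the density of $fG_i$ is bounded above and below on $[0,1]^d$. Since $n/m\ge cq^\eps$, with probability tending to one every cube contains at least $cn/m$ of the points $fG_i$, simultaneously for all these $f$. Fix $f$ and $\gamma$, and condition on such an assignment of points to cubes. The coordinates of $\Psi(fG)$ are then independent. Each is a sum of at least $cn/m$ i.i.d.\ variables with values in $[0,1]$ and variance at least $c$. If $\delta$ is small enough and $n$ is large, the Berry--Esseen theorem shows that each coordinate is within $3\delta\sqrt{n/m}$ of $e_j(\gamma)$ with probability at most $1/16$. But $\|\Psi(fG)-e(\gamma)\|\le2\delta\sqrt n$ requires this for at least half of the coordinates, which has probability at most $2^m16^{-m/2}=2^{-m}$. As $m\ge q^{1+\eps}$ and $\log n=O(\log q)$, the union bound over both nets tends to zero.
\end{proof}

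\begin{proof}[\bf Proof of Corollary~\ref{cor:Shuffled}]
Take $x=0$ and $\tau=1$ in (\ref{eq:Noisy}). In the proof of part (a), the affine map is then multiplication by $(1+\sigma^2)^{-1/2}$, so (\ref{eq:Goal}) is exactly the first claim. The tests in the proof of part (b) are functions of the design and the responses, and they prove the second claim.
\end{proof}

\end{document}
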